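# Optimal Rates of Online Model Selection for Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Markov decision process of known dimension $d_*$, the minimax regret over $T$ episodes is of order $d_*\sqrt T$. When $d_*$ must be selected online from nested feature maps, Lee et al. (2021) obtain $\widetilde O(d_*T^{2/3})$, and corralling and balancing methods also offer $\widetilde O(d_*^2\sqrt T)$. We improve both rates and determine the best exponents. Depending on one tuning parameter, our algorithm has regret $\widetilde O(d_*T^{4/7})$, $\widetilde O(d_*^{4/3}\sqrt T)$ or $\widetilde O(d_*\sqrt T+T^{2/3})$. These bounds hold for every $T$, need no gap or eigenvalue condition, and do not depend on the number of candidates or the largest dimension. A new lower bound shows that $4/7$, $4/3$ and $2/3$ are all optimal. More generally, regret $\widetilde O(d_*^\alpha T^\beta)$ is attainable exactly when $\beta\ge\max\{1/2,\ 1-\alpha/2,\ 4/(4+3\alpha)\}$.

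## 1 INTRODUCTION

A learner using linear function approximation must decide how many features to use. Too few can cause linear regret, while too many slow learning down. Lee et al. (2021) treat this as an online choice among $L$ base algorithms with nominal regret bounds $\mathcal R_i\sqrt T$. Their main theorem gives regret $\widetilde O(HLT^{2/3}+\mathcal R_{i_*}L^{5/6}T^{2/3})$, where $H$ is the episode length and $i_*$ is the first well-specified candidate. Its leading application is to nested linear MDPs, where the resulting rate is $d_*T^{2/3}$.

For arbitrary base algorithms, the exponent $2/3$ cannot be lowered while the bound stays linear in $\mathcal R_{i_*}$ (Section 2). A better exponent must therefore come from the structure of the models. A general meta-algorithm checks whether a model of dimension $D$ offers $\epsilon$ more value by learning in that model, which takes $D^2/\epsilon^2$ episodes. We ask how much cheaper this check can be in a linear MDP.

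**Our contributions.** We show that a candidate of dimension $d$ can be checked against one of dimension $D$ in about $(dD+D^{4/3})/\epsilon^2$ episodes. If the candidate is correct, these episodes cost $O(\epsilon)$ regret on average. Section 4 builds an algorithm around this test. Section 5 proves that, for any chosen $\lambda\ge1$, its regret is

$$\widetilde O\Big(H^{5/2}\sqrt T\,\big(d_*+\lambda+d_*^{4/3}/\lambda\big)\Big).$$

In particular, the $T^{2/3}$ of Lee et al. can be made an additive term that is free of the dimension. Section 6 shows that the testing cost $D^{4/3}$ is necessary up to a logarithm, already for $H=3$. Together the two results identify all attainable rates $d_*^\alpha T^\beta$.

## 2 RELATED WORK

**General meta-algorithms.** Corralling (Agarwal et al., 2017; Pacchiano et al., 2020a), regret balancing (Pacchiano et al., 2020b; Cutkosky et al., 2021) and the combiner of Cutkosky et al. (2020) apply to arbitrary base algorithms. With a base algorithm of regret $d\sqrt T$ (Zanette et al., 2020), the best trade-off they give is $\widetilde O(\sqrt T(\lambda+d_*^2/\lambda))$. This contains both $d_*T^{2/3}$ and $d_*^2\sqrt T$. To our knowledge it is the best published guarantee for our problem. The lower bound of Zhu and Nowak (2022) for finite-armed linear bandits, where $\mathcal R\approx\sqrt d$, shows that the trade-off $\sqrt T(\lambda+\mathcal R^2/\lambda)$ cannot be improved for general base algorithms. Ghosh and Chowdhury (2022) obtain oracle rates under a separation assumption, which we do not make.

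**Testing faster than learning.** Quadratic functionals of a regression vector can be estimated before the vector itself (Kong and Valiant, 2018). Foster et al. (2019) use this for model selection in contextual bandits under an eigenvalue condition. Maiti et al. (2026) show that adaptive sampling estimates the norm of a linear bandit's parameter cheaply when the action set is a ball. Our test is also adaptive. To handle arbitrary action sets, it uses Pisier's inequality and an online analogue of the $\ell$-position of Figiel and Tomczak-Jaegermann (see Pisier, 1989).

**Other ideas we use.** Rejecting candidates in increasing order by monitoring their returns follows Lee et al. (2021). Phases of decreasing complexity and increasing length appear in Hadiji (2019) and Zhu and Nowak (2022). Our exploration builds on optimistic value iteration (Jin et al., 2020). Simplifying its bonus by subsampling follows Wang et al. (2020), and our subsampling rule is related to online row sampling (Cohen et al., 2016). Its analysis combines sample compression (Littlestone and Warmuth, 1986) with a domination argument in the spirit of smoothed analysis (Haghtalab et al., 2021).

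## 3 SETTING

Let $\mathcal M$ be an episodic MDP with countable state space, finite action space, horizon $H$, rewards $r_h(s,a)\in[0,1]$ and transitions $P_h$. The initial state $s_1$ is fixed. A random initial state is covered by prepending one step.

Write $V^\pi$ for the value of a possibly randomized Markov policy, $V^*$ for the optimal value, and $\mathrm{gap}(\pi)=V^*-V^\pi$. The regret is the sum of the gaps of the $T$ policies played. Let $\mathcal T_hV=r_h+P_hV$, and let $[x]_b$ be $x$ clipped to $[0,b]$. Every family $(Q_h)$ has associated functions $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. Ties are broken by fixed rules.

The learner knows feature sequences $\varphi_h(s,a)$ of Euclidean norm at most $1$, padded with zeros if finite. Their first $d$ coordinates are denoted $\varphi_h^{[d]}$.

**Definition 1** (Jin et al., 2020). $\mathcal M$ is *$d$-linear* if
$$r_h=\langle\varphi^{[d]}_h,\theta_h\rangle,\qquad P_h(s'\mid\cdot)=\langle\varphi_h^{[d]},\mu_h(s')\rangle,$$
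where $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_{s'}f(s')\mu_h(s')\|_2\le\sqrt d$ whenever $|f|\le1$.

A $d$-linear MDP is $D$-linear for all $D\ge d$. For $0\le V\le2H$, we have $\mathcal T_hV=\langle\varphi_h^{[d]},w\rangle$ with $\|w\|_2\le3H\sqrt d$. Also, $m_{h+1}(s')=\|\mu_h(s')\|_1$ satisfies

$$P_h(s'\mid s,a)\le m_{h+1}(s'),\qquad \sum_{s'}m_{h+1}(s')\le d^{3/2}.\tag{1}$$

We let $m_1$ be the point mass at $s_1$.

**Problem Statement.** Let $d_*$ be the least $d$ for which $\mathcal M$ is $d$-linear. The learner knows $T$ but not $d_*$. We seek regret bounds that depend only on $d_*$, $H$, $T$ and the failure probability $\delta$.

## 4 MODEL SELECTION APPROACH

Our algorithm is called Explore-Steer-Eliminate (ESE). Fix $\lambda\ge1$ and a sufficiently large absolute constant $C_0$, and set

$$\ell=C_0\log(2HT/\delta),\qquad G=H^{5/2}\ell^5,\qquad B(D)=\sqrt T\,(D+\lambda+D^{4/3}/\lambda).$$

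### 4.1 Algorithm

ESE runs in phases. A phase receives a candidate dimension $d$, a comparison dimension $D\ge d$, an accuracy $\epsilon$ and a *guide*. A guide is a family of state-action functions $\bar Q_h$ with values in $[0,H-h+1]$. The phase lasts $N=5Hn$ episodes, where

$$\kappa=d+D^{1/3},\qquad n=\lceil H^4\ell^{10}\kappa D/\epsilon^2\rceil.$$

It either fails, or returns a new guide and a number $U$ intended as an upper bound on $V^*$.

> **Algorithm 1 (ESE).** For $d=1,2,4,\dots$, until $T$ episodes have been played:
>
> 1. Set $U_0=H$ and $\bar Q_h\equiv H-h+1$.
> 2. For $k=0,1,2,\dots$, let $\epsilon_k=2^{1-k}H$. Let $D_k$ be the largest integer $D\ge d$ with $GB(D)\le T\epsilon_k$, or $D_k=d$ if there is none. Run a phase on $(d,D_k,\epsilon_k)$ and the current guide. Call its length $N_k$. It returns $U_{k+1}$ and the next guide.
> 3. Reject $d$ and move to $2d$ as soon as one of the following happens:
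>    - the sum of $U_k-(\text{return})$ over the episodes played so far in phase $k$ exceeds $7N_k\epsilon_k$;
>    - the phase fails;
>    - $U_{k+1}<U_k-\epsilon_k$.

The guide prices exploration. Let $\bar\pi$ be its greedy policy and $\Delta_h(s,a)=\bar V_h(s)-\bar Q_h(s,a)\in[0,H]$.

**Definition 2.** A guide is *$\epsilon$-accurate* if $\sigma_h:=\bar Q_h-\mathcal T_h\bar V_{h+1}\ge0$ and $2\,\mathbb E_\pi\sum_h\sigma_h\le\mathrm{gap}(\pi)+\epsilon$ for all $\pi$.

The initial guide has $\sigma_h=1-r_h$, so it is $2H$-accurate.

### 4.2 Exploration within a phase

Write $\psi=\varphi_h^{[d]}$ and $\phi=\varphi_h^{[D]}$, and put $\phi_0=\psi$ and $\phi_1=\phi_2=\phi$. We drop $h$ when it is clear. Set

$$\rho_0=H\ell^3\sqrt D,\qquad \rho_1=\rho_2=H\ell^3\sqrt\kappa,\qquad\rho_3=H\ell^3,\qquad \eta=\sqrt{D/(\kappa n)}\le1 .$$

**Designs.** A *design* holds two matrices, initially $\Lambda=S=\iota I$, and processes inputs $X\succeq0$. If $X\neq0$ and $\operatorname{tr}(S^{-1}X)\le\frac12\operatorname{tr}(\Lambda^{-1}X)$, the input is *kept*: the matrix $X/\operatorname{tr}(\Lambda^{-1}X)$ is subtracted from $S$ and added to $\Lambda$. In every case $X$ is then added to $S$. Thus $A:=\Lambda+S$ is $2\iota I$ plus the sum of all inputs, while $\Lambda$ depends only on the kept inputs.

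Each step $h$ has four designs, indexed by $i=0,1,2,3$. Design $0$ has dimension $d$ and the others have dimension $D$. We take $\iota=1/D$ for $i\le2$ and $\iota=1/D^2$ for $i=3$.

**Quantities attached to a state.** Given the four current matrices $\Lambda_i$ of step $h$, let $\zeta\sim\mathcal N(0,\Lambda_3^{-1})$. Define $e(s)$ as the least $e\ge\epsilon/(16H)$ such that

$$\rho_i\|\phi_i(s,a)\|_{\Lambda_i^{-1}}\le e+\Delta(s,a)\quad\text{for all }a\text{ and }i\le2,\tag{2}$$

$$\rho_3\,\mathbb E\max_a\frac{|\langle\phi(s,a),\zeta\rangle|}{e+\Delta(s,a)}\le1.\tag{3}$$

Put $\bar e(s)=\min\{e(s),H\}$ and

$$K(s)=\operatorname{conv}\Big\{\pm\frac{\bar e(s)}{e(s)+\Delta(s,a)}\,\phi(s,a)\Big\}_a .$$

Let $M(s)$ be the Hessian at $y=0$ of the smooth convex function $y\mapsto\mathbb E\max_{v\in K(s)}\langle v,y+\zeta\rangle$. For $i\le2$, let $a_i(s)$ maximize $\rho_i\|\phi_i(s,a)\|_{\Lambda_i^{-1}}-\Delta(s,a)$. Let $a_3(s)=\bar\pi_h(s)$.

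**Rounds.** Exploration has $n$ rounds. A superscript $t$ refers to the start of round $t$, and $n+1$ refers to the end of exploration. Round $t$ proceeds as follows.

1. For $h=H,\dots,1$, compute
$$Q^t_h=\big[\langle\psi,\hat w_h^t(V^t_{h+1})\rangle+(e_h^t+\Delta_h)/16\big]_{2H}.$$
Here $\hat w^t_h(V)=(A^t_{h,0})^{-1}\sum\psi\cdot(r+V(s'))$, summed over the earlier $(h,0)$-probes defined next. Let $\pi_t$ be greedy for $Q^t$.
2. For each $(h,i)$, play one episode that follows $\pi_t$ before step $h$, takes $a_i(s)$ at step $h$, and follows $\bar\pi$ afterwards. Its transition $(s,a,r,s')$ at step $h$ is an *$(h,i)$-probe*.
3. At the end of the round, give design $(h,i)$ one input from its probe: $\phi_i\phi_i^\top$ if $i\le2$, and $\eta M_h^t(s)$ if $i=3$.

Let $c_h^t=H\ell^2\sqrt D\,\|\psi\|_{(\Lambda^t_{h,0})^{-1}}$. The new guide is defined backwards by

$$\hat Q_h=\big[\langle\psi,\hat w_h^{n+1}(\hat V_{h+1})\rangle+c_h^{n+1}\big]_{H-h+1}.$$

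Exploration never uses the next states of probes with $i=1,2$. These are reserved for the test.

### 4.3 Statistical test on the omitted coordinates

The test builds functions $\tilde Q_h$ for $h=H,\dots,1$. At step $h$, let $A_1,A_2,A_3$ be the final matrices of that step. Both regressions below use the responses $r+\tilde V_{h+1}(s')$.

1. **Estimate.** Let $\hat u$ be the ridge estimate from the $(h,1)$-probes, whose Gram matrix is $A_1$.

2. **Split.** Choose an $A_1$-orthonormal basis $(v_j)$ with $A_3v_j=\omega_jA_1v_j$. Let $E=\operatorname{span}\{v_j:\omega_j\le1\}$ and $F=\mathbb R^d\times\{0\}$. Let $\Pi$ be the projection onto $(E+F)^\perp$. All projections and orthogonal complements refer to the inner product $A_1$. Set
$$q=A_1\Pi\hat u,\qquad x=A_3^{-1}q .$$

3. **Steer.** For each $t\le n$, play a new episode that follows $\pi_t$ until step $h$, reaching a state $\tilde s_t$. Use the round-$t$ quantities at this state. If $Mx\in H\ell^2K$, write
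$$Mx=H\ell^2\sum_a\xi_a\frac{\bar e}{e+\Delta(\tilde s_t,a)}\phi(\tilde s_t,a),\qquad\sum_a|\xi_a|\le1,$$
and select each $a$ with probability $|\xi_a|\bar e/(\bar e+\Delta(\tilde s_t,a))$. With the remaining probability, or if $Mx\notin H\ell^2K$, use $\bar\pi$. Follow $\bar\pi$ afterwards.

4. **Check.** Let $\hat u'$ be the ridge estimate from the $(h,2)$-probes together with these $n$ transitions. Its Gram matrix is $A'=A_2+\sum_t\tilde\phi_t\tilde\phi_t^\top$, where $\tilde\phi_t$ is the feature played at $\tilde s_t$. Step $h$ *passes* if
$$\|q\|_{A'^{-1}}\le H\ell^3\kappa\qquad\text{and}\qquad\langle q,\hat u'\rangle\le H^2\ell^4\kappa.\tag{4}$$

5. **Back up.** Set
$$\tilde Q_h=\big[\langle\phi,(I-\Pi)\hat u\rangle+3H\ell^2\sqrt\kappa\,\|\phi\|_{A_1^{-1}}\big]_{H-h+1}.$$

The phase fails if some step does not pass. Otherwise it returns $\hat Q$ and $U=\tilde V_1(s_1)+\epsilon/16$.

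The split explains the exponent $4/3$. On $E$, maximizing over actions amplifies estimation noise only slightly, so $\hat u$ can be used directly. On $E^\perp$, the actions are rich enough that the mean feature can be steered along $q$. This measures the squared norm of the discarded part of the true parameter, with error about $\sqrt{D/\kappa}$. The bonus tolerates error about $\kappa$, and the two balance at $\kappa=D^{1/3}$.

## 5 MAIN RESULT

We only need phases with $d\le D\le2\sqrt T$ and $H/\sqrt T\le\epsilon\le2H$. For large $C_0$, we then have $\ell\ge10^3$, and each of $n,D,H,T,1/\delta$ is at most $e^{\ell/100}$. Below, "with high probability" means outside $O(Hn)$ events, each of probability at most $e^{-\ell/2}$ given the history before the phase. Their total probability is at most $e^{-\ell/4}$.

The first lemma says that the test is valid and accepts a correct candidate at low cost.

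**Lemma 1.** *The following hold with high probability for a phase run to completion.*

*(a) If $\mathcal M$ is $D$-linear, then the phase fails or $U\ge V^*$.*

*(b) If $\mathcal M$ is $d$-linear and the guide is $\epsilon$-accurate, then the phase does not fail, $U\le V^*+\epsilon/2$, the new guide is $\epsilon/2$-accurate, and the regret of the phase is at most $5N\epsilon$.*

**Theorem 1.** *For every $T\ge1$, $\lambda\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of ESE is*

$$O\Big(H^{5/2}\sqrt T\,\big(d_*+\lambda+d_*^{4/3}/\lambda\big)\log^7(2HT/\delta)\Big).$$

Since $d_*\le\lambda+d_*^2/\lambda$, the dependence on $d_*$ and $T$ is at least as good as the earlier trade-off for every $\lambda$. Table 1 compares the main cases.

| Method | Linear in $d_*$ | Proportional to $\sqrt T$ | Additive cost |
|---|---|---|---|
| Lee et al. (2021) | $d_*T^{2/3}$ | – | – |
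| Corralling, balancing, combiner | $d_*T^{2/3}$ | $d_*^2\sqrt T$ | – |
| ESE | $d_*T^{4/7}$ | $d_*^{4/3}\sqrt T$ | $d_*\sqrt T+T^{2/3}$ |

*Table 1: Worst-case regret for nested linear MDPs, omitting $H$ and logarithms. The last row is optimal by Corollary 2.*

### 5.1 Proofs

We use three supporting lemmas, proved in Appendix A. Write $\|\cdot\|_K$ for the norm on $\operatorname{span}K$ whose unit ball is $K$.

**Lemma 2.** *(a) At every state, $M\succeq0$, the range of $M$ lies in $\operatorname{span}K$, and*
$$\operatorname{tr}(M\Lambda_3^{-1})=\mathbb E\max_{v\in K}\langle v,\zeta\rangle,\qquad \mathbb E\|M\zeta\|_K\le\ell .$$

*(b) In each design, $\Lambda^t$ is nondecreasing and $\Lambda^t\preceq A^t$. If the design has dimension $p$, it keeps at most $p\ell$ inputs, and $\sum_t\min\{1,\operatorname{tr}((\Lambda^t)^{-1}X_t)\}\le5p\ell$.*

**Lemma 3.** *(a) Fix vectors $f_j\in\mathbb R^D$ and a seminorm $\mathsf N$. Let $y_j\in[0,H]$ be independent with means $\langle f_j,u\rangle$, where $\|u\|_2\le3H\sqrt D$. Put $A=\frac2DI+\sum f_jf_j^\top$ and $\hat u=A^{-1}\sum f_jy_j$. With probability at least $1-e^{-\ell}$,*
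$$\mathsf N(\hat u-u)\le H\ell\;\mathbb E\,\mathsf N(\gamma),\qquad\gamma\sim\mathcal N(0,A^{-1}).$$

*(b) Let $Y_1,\dots,Y_n$ be vector martingale differences. Let $\|\cdot\|_t$ be predictable Euclidean norms, nonincreasing in $t$, with $\|Y_t\|_t\le b$. With probability at least $1-e^{-\ell}$, $\|\sum_tY_t\|_n\le4b\sqrt{n\ell}$.*

**Lemma 4.** *Under the hypotheses of Lemma 1(b), with high probability:*

*(a) $|\langle\psi,\hat w_h^t(V)\rangle-\mathcal T_hV|\le c_h^t$ everywhere, both for $t\le n$ with $V=V^t_{h+1}$ and for $t=n+1$ with $V=\hat V_{h+1}$;*

*(b) $\min_tV_1^t(s_1)\le V^*+3\epsilon/8$;*

*(c) $\hat Q$ is $\epsilon/2$-accurate, and the regret of the phase is at most $5N\epsilon$.*

We also use that the mean of a seminorm of a centered Gaussian is monotone in the covariance. This follows from Jensen's inequality.

#### 5.1.1 Proof of Lemma 1

The steering state $\tilde s_t$ is a fresh draw from the step-$h$ law of $\pi_t$. We may therefore regard it as drawn in round $t$ and hidden until the test.

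Let $\mathcal F$ be generated by these states and all data used by exploration. Given $\mathcal F$, the next states of probes with $i=1,2$ are independent draws from their transition laws. When analyzing step $h$, we condition on $\mathcal F$ and on the test's data for steps after $h$. Then $\tilde V_{h+1}$ and $\Pi$ are fixed, and $\mathcal T_h\tilde V_{h+1}=\langle\phi,u\rangle$ for a fixed $u$ with $\|u\|_2\le3H\sqrt D$.

Lemma 3(a) now applies to $\hat u$. It also applies to $\hat u'$ once we further condition on $\hat u$ and the steering actions. Hence, with high probability,

$$|\langle q,\hat u'-u\rangle|\le H\ell\,\|q\|_{A'^{-1}}.\tag{5}$$

Throughout, $\gamma\sim\mathcal N(0,A_1^{-1})$.

**Part (a).** Put $z=\|\Pi u\|_{A_1}$. By Lemma 3(a),
$$\langle q,u\rangle=z^2+\langle\hat u-u,\Pi u\rangle_{A_1}\ge z^2-H\ell z .$$
If step $h$ passes, (4) and (5) give $\langle q,u\rangle\le2H^2\ell^4\kappa$. Thus $z\le2H\ell^2\sqrt\kappa$.

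Fix a deterministic policy $\pi^*$ that is optimal from every state. Call $s$ *bad* if
$$|\langle\phi,(I-\Pi)(\hat u-u)\rangle|>H\ell\|\phi\|_{A_1^{-1}}\quad\text{at }(s,\pi_h^*(s)).$$
The covariance of $(I-\Pi)\gamma$ is at most $A_1^{-1}$, so each state is bad with probability at most $e^{-\ell}$. By Markov's inequality, with high probability $\pi^*$ visits a bad state at step $h$ with probability at most $e^{-\ell/2}$.

At all other states, the identity $(I-\Pi)\hat u-u=(I-\Pi)(\hat u-u)-\Pi u$ and the bound on $z$ give $\tilde Q_h\ge\mathcal T_h\tilde V_{h+1}$ at $(s,\pi^*_h(s))$. If all steps pass, unrolling along $\pi^*$ gives
$$V^*-\tilde V_1(s_1)\le H^2e^{-\ell/2}\le\epsilon/16 .$$

**Part (b): every step passes.** We can now take $u\in F$. Then $\Pi u=0$, $\langle q,u\rangle=0$ and $x=A_3^{-1}A_1\Pi(\hat u-u)$. By (5), it suffices to prove the first inequality in (4).

We have $A_3^{-1}=\sum_jv_jv_j^\top/\omega_j$ and $A_3^{-1}A_1v_j=v_j/\omega_j$. Since $\Pi$ projects into $E^\perp$, we also have $\operatorname{Cov}(\Pi\gamma)\preceq\sum_{\omega_j>1}v_jv_j^\top$. Writing $\Pi_E$ for the projection onto $E$, we obtain

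$$\operatorname{Cov}(\Pi_E\gamma)\preceq A_3^{-1},\qquad\operatorname{Cov}(A_3^{-1}A_1\Pi\gamma)\preceq A_3^{-1}.\tag{6}$$

Recall that $A_3^{-1}\preceq(\Lambda_3^t)^{-1}$ for all $t$.

Let $M_t$ be the matrix at the state of the $(h,3)$-probe of round $t$. Let $\tilde M_t$ and $\tilde K_t$ be the matrix and body at $\tilde s_t$. Lemmas 2(a) and 3(a), with (6), give $\|\tilde M_tx\|_{\tilde K_t}\le H\ell^2$ for all $t$. So the representation in the steering step always exists.

If steering selects $a$, put $z_t=\operatorname{sign}(\xi_a)(\bar e+\Delta)/(e+\Delta)$, evaluated at $(\tilde s_t,a)$. Otherwise put $z_t=0$. Then $|z_t|\le1$, and the mean of $H\ell^2z_t\tilde\phi_t$ over the selection is $\tilde M_tx$. By (2), both $z_t\tilde\phi_t$ and every point of every round-$t$ body $K$ have $(\Lambda_2^t)^{-1}$-norm at most $1$.

Since $A_3=2D^{-2}I+\eta\sum_tM_t$,

$$q=\frac{2x}{D^2}+\eta\sum_t(M_t-\tilde M_t)x+\eta\sum_t\big(\tilde M_tx-H\ell^2z_t\tilde\phi_t\big)+\eta H\ell^2\sum_tz_t\tilde\phi_t .$$

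We bound the four terms in the $A'^{-1}$-norm, using $A'\succeq A_2\succeq\Lambda_2^t$.

*First term.* Lemma 3(a) and (6) give $\|x\|_2\le H\ell\sqrt{D^3/2}$. Since $A'\succeq\frac2DI$, this term has norm at most $H\ell$.

*Second term.* For this step we work before conditioning on $\mathcal F$. Given the earlier rounds, $M_t$ and $\tilde M_t$ have the same law, so $M_t-\tilde M_t$ is a martingale difference. The norms
$$\|Y\|_t=\|(\Lambda_2^t)^{-1/2}Y(\Lambda_3^t)^{-1/2}\|_F$$
are predictable and nonincreasing. For any round-$t$ matrix $M$, inequality (8) in Appendix A.1 gives
$$\|M\|_t^2=\mathbb E\|M\zeta\|^2_{(\Lambda_2^t)^{-1}}\le\mathbb E\|M\zeta\|_K^2\le\ell^2 .$$
Lemma 3(b) yields $\|\sum_t(M_t-\tilde M_t)\|_n\le8\ell\sqrt{n\ell}$. This sum is $\mathcal F$-measurable. Lemma 3(a) and (6) therefore bound the term by $8\eta H\ell^2\sqrt{n\ell}$.

*Third term.* Given $\mathcal F$ and $x$, the summands are independent and centered, with $A_2^{-1}$-norm at most $2H\ell^2$. Lemma 3(b) bounds the term by $8\eta H\ell^2\sqrt{n\ell}$.

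*Fourth term.* Since $A'\succeq\sum_t\tilde\phi_t\tilde\phi_t^\top$ and $|z_t|\le1$, the norm is at most $\eta H\ell^2\sqrt n$.

Finally, $\eta\sqrt n=\sqrt{D/\kappa}\le\kappa$ because $\kappa^3\ge D$. Hence
$$\|q\|_{A'^{-1}}\le H\ell+17H\ell^{5/2}\kappa\le H\ell^3\kappa .$$

**Part (b): the bound on $U$.** Let $t$ minimize $V_1^t(s_1)$. This index is $\mathcal F$-measurable. Write $e=e^t_h$.

We have $I-\Pi=\Pi_E+\Pi'$, where $\Pi'$ is a projection of rank at most $d$. Lemma 3(a) gives $\|\Pi'(\hat u-u)\|_{A_1}\le H\ell\sqrt d$. By (3), (6) and Lemma 3(a), each fixed state satisfies
$$|\langle\phi(s,a),\Pi_E(\hat u-u)\rangle|\le\ell^{-2}\big(e(s)+\Delta(s,a)\big)\quad\text{for all }a$$
with probability at least $1-e^{-\ell}$. By (1) and Markov's inequality, with high probability the exceptional states have $m_h$-mass at most $d^{3/2}e^{-\ell/2}$.

At all other states, (2) shows that $\tilde Q_h$ before clipping is at most
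$$\mathcal T_h\tilde V_{h+1}+\tfrac5\ell(e+\Delta).$$
By Lemma 4(a) and (2), $Q_h^t$ before clipping is at least
$$\mathcal T_hV^t_{h+1}+\big(\tfrac1{16}-\tfrac1\ell\big)(e+\Delta).$$
So at these states $\tilde Q_h-Q_h^t\le P_h(\tilde V_{h+1}-V^t_{h+1})_+$. Unroll this inequality along the greedy policy of $\tilde Q$, whose state laws are dominated by $m_h$. We get
$$\tilde V_1(s_1)\le V_1^t(s_1)+H^2d^{3/2}e^{-\ell/2}\le V_1^t(s_1)+\epsilon/16 .$$
Lemma 4(b) now gives $U\le V^*+\epsilon/2$. The remaining claims are Lemma 4(c). ∎

#### 5.1.2 Proof of Theorem 1

Assume $d_*\le\sqrt T$, since otherwise the bound exceeds $HT$. Consider the candidates $d<2d_*$.

Since $N_k\ge4^k$, phase $k$ starts only if $4^{k-1}\le T$. So there are at most $\ell^2$ phases with these candidates, and their parameters lie in the range fixed above. We analyze each phase as if it ran to completion, since interruption only truncates it.

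With probability at least $1-\delta$, Lemma 1 holds in all these phases, and so does the following consequence of the maximal Azuma inequality. In phase $k$, every partial sum of returns differs from the corresponding sum of policy values by at most $H\sqrt{2N_k\ell}\le N_k\epsilon_k$.

**A candidate $d\ge d_*$ is never rejected.** By Lemma 1 and induction, the guide entering phase $k$ is $\epsilon_k$-accurate and $V^*\le U_k\le V^*+\epsilon_k$. The phase does not fail, and $U_{k+1}\ge V^*\ge U_k-\epsilon_k$. The monitored sum is at most $(1+5+1)N_k\epsilon_k$. Hence only candidates $d<2d_*$ are used.

**The benchmark is never much too low.** Fix any candidate that is used, and put $\epsilon_*=GB(d_*)/T$. If $\epsilon_k\ge\epsilon_*$, then $D_k\ge d_*$, so an accepted $U_{k+1}$ is at least $V^*$ by Lemma 1(a). Each later accepted phase lowers the benchmark by at most $\epsilon_k$. Since $U_0\ge V^*$, every phase that starts has $U_k\ge V^*-2\epsilon_*$.

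The monitored sum never exceeds $7N_k\epsilon_k+2H\le8N_k\epsilon_k$. So if $T_k$ episodes of phase $k$ are played, their regret is at most

$$2\epsilon_*T_k+9N_k\epsilon_k.\tag{7}$$

**Each phase is cheap.** The definition of $N_k$ gives $N_k\epsilon_k^2\le10G^2(dD_k+D_k^{4/3})$. There are three cases.

- If $D_k>d$, then $\epsilon_k\ge GB(D_k)/T$, so
$$N_k\epsilon_k\le10G\sqrt T\,\frac{dD_k+D_k^{4/3}}{D_k+D_k^{4/3}/\lambda}\le10G\sqrt T(d+\lambda).$$
- If $D_k=d$ and $k\ge1$, then $N_k\le4N_{k-1}\le4T$, because $D_k\le D_{k-1}$. Hence $N_k\epsilon_k\le\sqrt{4T\cdot20G^2d^2}\le9Gd\sqrt T$.
- If $D_0=d$, we bound the regret of phase $0$ directly by $H\min\{N_0,T\}\le\epsilon_0\sqrt{N_0T}\le5Gd\sqrt T$.

The first terms in (7) sum to at most $2GB(d_*)$. Each of the at most $\ell^2$ phases adds $O(G\sqrt T(d_*+\lambda))$. The total is $O(\ell^2GB(d_*))$. ∎

### 5.2 Applications

**Corollary 1.** *Suppose $T':=T/H^3\ge1$. With probability at least $1-\delta$, ESE has regret*

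- $\widetilde O(H^{5/2}d_*^{4/3}\sqrt T)$ *for* $\lambda=1$;
- $\widetilde O(H^{16/7}d_*T^{4/7})$ *for* $\lambda=T'^{1/14}$;
- $\widetilde O(H^{5/2}d_*\sqrt T+H^2T^{2/3})$ *for* $\lambda=T'^{1/6}$.

*Proof.* The first bound is immediate. The second exceeds $HT$ unless $d_*\le T'^{3/7}$, in which case $d_*^{4/3}/\lambda\le d_*\lambda$. The third exceeds $HT$ unless $d_*\le\sqrt{T'}$, in which case $d_*^{4/3}/\lambda\le d_*$. ∎

The best linear-model bound in Lee et al. (2021) is $\widetilde O(H^2d_*L^{5/6}T^{2/3})$, which is vacuous for $T<H^3$. For $T\ge H^3$, our second bound is smaller by a factor $L^{5/6}(T/H^3)^{2/21}$, up to logarithms. So the improvement over their theorem persists when $H$ is counted.

## 6 LOWER BOUNDS

We now show that ruling out a $D$-dimensional alternative can require nearly $D^{4/3}$ costly episodes.

**Theorem 2.** *For every $H\ge3$ and all sufficiently large $D$, there are an $8$-linear MDP $\mathcal M_0$ and a finite family of $(2D+4)$-linear MDPs, all with the same features and rewards, with the following property. Let $T\ge2$ and*
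$$n=\Big\lfloor\min\Big\{\frac T2,\ \frac{D^{4/3}}{100\log D}\Big\}\Big\rfloor .$$
*Any algorithm with expected regret at most $n/40$ on $\mathcal M_0$ has expected regret at least $T/14$ on some member of the family.*

The proof is in Appendix A.4. It hides a good action among $4^k$ candidates, and one of $D$ initial actions makes that action reliably available. Detecting the initial action costs about $Dk$ episodes. Detecting the good action through its correlations with the others costs about $D^{3/2}/\sqrt k$. The two costs agree at $k=D^{1/3}$.

**Corollary 2.** *Fix $H\ge3$, $\alpha>0$ and $\beta<1$. Some algorithm has expected regret $\widetilde O(d_*^\alpha T^\beta)$ on all nested linear MDPs if and only if*

$$\beta\ge\max\Big\{\frac12,\ 1-\frac\alpha2,\ \frac4{4+3\alpha}\Big\}.$$

*Expected regret $\widetilde O(d_*\sqrt T+T^\beta)$ is attainable if and only if $\beta\ge2/3$.*

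*Proof.* Put $x=(1-\beta)/\alpha$. The displayed condition says that $\beta\ge1/2$, $x\le1/2$ and $x\le3\beta/4$.

For sufficiency, use Theorem 1 with $\delta=1/(2T)$ and $\lambda=T^{\beta-1/2}$. The claim is trivial if $d_*>T^x$. Each of the three terms of $B(d)$ is at most $d^\alpha T^\beta$ at $d=1$ and at $d=T^x$. Since all are powers of $d$, the same holds in between.

For necessity, the minimax regret with known $d$ is $\Omega(d\sqrt T)$ for large $d$ and $T\ge d^2H$ (Zhou et al., 2021, Theorem 8 and Remark 23). Taking $d$ constant, and then $d\asymp\sqrt T$, gives the first two conditions. If $x>3\beta/4$, choose $y\in(3\beta/4,x)$ and $D=\lceil T^y\rceil$. The assumed bound is then $o(n)$ on $\mathcal M_0$ and $o(T)$ on the whole family, contradicting Theorem 2.

The additive bound with $\beta=2/3$ is in Corollary 1. For $\beta<2/3$, apply Theorem 2 in the same way with $\frac34\max\{\beta,\frac12\}<y<\frac12$. ∎

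## 7 CONCLUSION

For nested linear MDPs, checking a small model against a large one is polynomially cheaper than learning the large one. This lowers the rate $d_*T^{2/3}$ to $d_*T^{4/7}$ and determines every attainable pair of exponents in $d_*$ and $T$.

Several questions remain. We have not optimized the dependence on $H$ or studied computation. Our optimality results concern the forms of bound in Corollary 2, and do not show that $B(d)$ is optimal at every intermediate dimension. Finally, our proof uses linear transitions, and we do not know the best exponents under Bellman completeness alone.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- M. Cohen, C. Musco, J. Pachocki (2016). Online row sampling. APPROX/RANDOM.
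- A. Cutkosky, A. Das, M. Purohit (2020). Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit (2021). Dynamic balancing for model selection in bandits and RL. ICML.
- S. Dasgupta, A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms.
- D. Foster, A. Krishnamurthy, H. Luo (2019). Model selection for contextual bandits. NeurIPS.
- A. Ghosh, S. R. Chowdhury (2022). Model selection in reinforcement learning with general function approximations. arXiv:2207.02992.
- H. Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. NeurIPS.
- N. Haghtalab, T. Roughgarden, A. Shetty (2021). Smoothed analysis with adaptive adversaries. FOCS.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
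- W. Kong, G. Valiant (2018). Estimating learnability in the sublinear data regime. NeurIPS.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- J. Lee, A. Pacchiano, V. Muthukumar, W. Kong, E. Brunskill (2021). Online model selection for reinforcement learning with function approximation. AISTATS; arXiv:2011.09750.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Technical report.
- A. Maiti, Y. Xu, K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári (2020a). Model selection in contextual stochastic bandit problems. NeurIPS.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett (2020b). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.
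- R. Wang, R. Salakhutdinov, L. Yang (2020). Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. NeurIPS.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. ICML.
- D. Zhou, Q. Gu, C. Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.
- Y. Zhu, R. Nowak (2022). Pareto optimal model selection in linear bandits. AISTATS.

## A OMITTED PROOFS

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A.1 Proof of Lemma 2

**(a)** We use Pisier's inequality (Pisier, 1989, Theorem 2.5, combined with John's theorem). Let $g$ be standard Gaussian in $\mathbb R^D$, and let $f$ take values in a normed space of dimension at most $D$. Then
$$\Big(\mathbb E\Big\|\sum_jg_j\,\mathbb E[g_jf(g)]\Big\|^2\Big)^{1/2}\le C\log(2D)\,\big(\mathbb E\|f(g)\|^2\big)^{1/2}.$$

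Write $\zeta=\Lambda_3^{-1/2}g$, and let $f(g)\in K$ maximize $\langle v,\zeta\rangle$. As the Hessian of a convex function, $M$ is positive semidefinite. Differentiating once under the expectation and once through the Gaussian density gives
$$M=\mathbb E[f(g)g^\top]\,\Lambda_3^{1/2}.$$
The range and trace claims follow. Since $K$ lies in the Euclidean unit ball, we also get $\|M\|_{\rm op}\le\|\Lambda_3\|_{\rm op}^{1/2}$. Finally, $M\zeta=\mathbb E[f(g)g^\top]g$ and $\|f\|_K\le1$, so

$$\big(\mathbb E\|M\zeta\|_K^2\big)^{1/2}\le C\log(2D)\le\ell.\tag{8}$$

**(b)** When an input is kept, the transferred matrix $Y$ satisfies $\operatorname{tr}(\Lambda^{-1}Y)=1$ and $\operatorname{tr}(S^{-1}Y)\le\frac12$. Hence
$$\det(\Lambda+Y)\ge2\det\Lambda,\qquad S-Y\succeq S/2,\qquad\det(S-Y)\ge\tfrac12\det S .$$
So $S$ stays positive definite and $\Lambda\preceq A$. At most $J:=\log_2\det(A^{n+1}/\iota)$ inputs are kept.

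An input that is not kept raises $\log_2\det S$ by at least
$$\log_2\big(1+\operatorname{tr}(S^{-1}X)\big)\ge\tfrac12\min\{1,\operatorname{tr}(\Lambda^{-1}X)\}.$$
These rises total at most $2J$, since the net rise is at most $J$ and each kept input causes a drop of at most $1$. The sum in the lemma is therefore at most $4J+J$.

For $i\le2$, we have $\|A^{n+1}\|_{\rm op}\le n+2$. For $i=3$, the operator norm bound in (a) gives $\|A^{n+1}\|_{\rm op}\le2+n\|A^{n+1}\|_{\rm op}^{1/2}$, so $\|A^{n+1}\|_{\rm op}\le(n+2)^2$. In both cases $J\le p\ell$. ∎

### A.2 Proof of Lemma 3

**(a)** Let $\varepsilon_j=y_j-\mathbb Ey_j$. Then
$$\hat u-u=A^{-1}\sum_jf_j\varepsilon_j-A^{-1/2}b,\qquad b=\tfrac2DA^{-1/2}u,\qquad\|b\|_2\le5H .$$
Condition a standard Gaussian on its component along $b$ and apply Jensen's inequality. This gives $\mathsf N(A^{-1/2}b)\le\sqrt{\pi/2}\,\|b\|_2\,\mathbb E\mathsf N(\gamma)$.

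For the noise, apply symmetrization, the contraction principle, comparison of Rademacher with Gaussian sums, and the Gaussian moment inequality (Ledoux and Talagrand, 1991, Chapters 3, 4 and 6). For $p\ge1$ and independent standard Gaussians $g_j$, they give
$$\Big\|\mathsf N\Big(A^{-1}\sum f_j\varepsilon_j\Big)\Big\|_{L_p}\le CH\Big\|\mathsf N\Big(A^{-1}\sum f_jg_j\Big)\Big\|_{L_p}\le CH\sqrt p\;\mathbb E\mathsf N(\gamma).$$
The last step also uses that this Gaussian sum has covariance at most $A^{-1}$. Markov's inequality with $p=\ell$ proves the claim, since $C\sqrt\ell\le\ell$.

**(b)** Let $Z_t=Y_1+\dots+Y_t$ and $R=4b\sqrt{n\ell}$. Let $\tau$ be the first $t$ with $\|Z_t\|_t>R$, or $n$ if there is none. Monotonicity of the norms gives
$$\|Z_\tau\|_\tau^2\le nb^2+2\sum_{t\le\tau}\langle Z_{t-1},Y_t\rangle_t .$$
The summands are martingale differences bounded by $Rb$. By Azuma's inequality, with probability at least $1-e^{-\ell}$ the right side is at most $nb^2+2Rb\sqrt{2n\ell}<R^2$. On this event the threshold $R$ is never crossed. ∎

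### A.3 Proof of Lemma 4

**Step 1: confidence bounds.** Fix $h<H$. (For $h=H$ there is no noise, and only the ridge bias below remains.)

A *record* lists at most $4D\ell$ of the $4n$ episodes that probe step $h+1$, and assigns to each a state at that step. By Lemma 2(b), the kept inputs of step $h+1$ define a record.

This record determines every $\Lambda^t_{h+1,i}$, by induction on $t$. Indeed, the guide is fixed, so an input in round $t$ depends only on its state and the four matrices at the start of the round. The record therefore determines all the functions $e^t_{h+1}$ and $c^t_{h+1}$.

Fix a possible record $R$. Given $R$ and $t$, the function $V$ in part (a) is determined by a regression vector in $\mathbb R^d$ of norm at most $2HnD$, and is $1$-Lipschitz in that vector. These functions have a $1/n$-cover in the supremum norm of size at most $e^{d\ell}$.

Let $\mathcal B_R$ be the event that, for some $t$ and some $V$ in the corresponding cover, the $(h,0)$-probes satisfy
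$$\Big\|\sum_{\tau<t}\psi_\tau\big(V(s'_\tau)-P_hV(s_\tau,a_\tau)\big)\Big\|_{(A^t_{h,0})^{-1}}>4H\ell\sqrt D .$$

Consider a modified process in which each listed episode is forced into its listed state at step $h+1$. The $(h,0)$-probes belong to other episodes, so they still follow $P_h$. For fixed $V$, the self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) bounds the squared norm above by
$$H^2\big(\log\det(DA^t_{h,0}/2)+2\log(1/\delta')\big)$$
with probability at least $1-\delta'$. The log-determinant is at most $d\ell$. Taking $\delta'=e^{-7D\ell^2}$ and a union bound shows that $\mathcal B_R$ has probability at most $e^{-5D\ell^2}$ in the modified process.

Now take any history in which the listed states occur. Its true probability is its modified probability times the transition probabilities into those states. By (1),
$$\Pr(\text{the record is }R\text{ and }\mathcal B_R\text{ holds})\le e^{-5D\ell^2}\prod_{s\text{ listed in }R}m_{h+1}(s).$$
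Summing over records gives at most $(1+4nd^{3/2})^{4D\ell}e^{-5D\ell^2}\le e^{-\ell}$.

Passing from the cover to $V$ adds at most $2$ to the norm. The ridge bias adds at most $\sqrt{2/D}\cdot3H\sqrt d\le5H$. So the parameter error has $A^t_{h,0}$-norm at most $H\ell^2\sqrt D$. Part (a) follows from $\Lambda^t_{h,0}\preceq A^t_{h,0}$.

**Step 2: the guide measures regret.** Write $\Delta(\pi)=\mathbb E_\pi\sum_h\Delta_h$. Telescoping gives
$$\bar V_1(s_1)-V^\pi=\Delta(\pi)+\mathbb E_\pi\sum_h\sigma_h .$$
Taking $\pi=\pi^*$ shows that $\bar V_1(s_1)\ge V^*$. Taking $\pi=\bar\pi$ shows that $\bar V_1(s_1)\le V^*+\epsilon/2$. Hence, for all $\pi$,

$$\Delta(\pi)\le\mathrm{gap}(\pi)+\epsilon,\qquad\mathrm{gap}(\pi)\le2\Delta(\pi)+\epsilon.\tag{9}$$

**Step 3: potentials.** For each round and step, define
$$p_i(s)=\min\{H,\ \rho_i\|\phi_i(s,a_i(s))\|_{\Lambda_i^{-1}}\}\quad(i\le2),\qquad p_3(s)=\rho_3\operatorname{tr}(M(s)\Lambda_3^{-1}).$$
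By Lemma 2(a), $p_3$ is $\bar e$ times the left side of (3). In particular $p_3\le H$.

Either $e(s)=\epsilon/(16H)$, or one of the constraints (2), (3) is tight. Also, the maximum defining $a_i(s)$ is nonnegative, since some action has $\Delta=0$. Therefore

$$\bar e(s)\le\frac\epsilon{16H}+\sum_{i=0}^3p_i(s),\qquad\Delta(s,a_i(s))\le p_i(s).\tag{10}$$

Fix $(h,i)$. The sum of $p_i$ over the states of the $(h,i)$-probes is at most $5H\ell^4\sqrt{\kappa Dn}$. For $i\le2$, this follows from Lemma 2(b) and Cauchy–Schwarz, using $d\le\kappa$ when $i=0$. For $i=3$, the inputs satisfy $\operatorname{tr}(\Lambda_3^{-1}X)=\eta p_3/\rho_3\le1$. Lemma 2(b) then gives the bound $5D\ell\rho_3/\eta$, which is the same quantity.

Azuma's inequality passes to conditional means at a cost of $H\sqrt{2n\ell}$. With high probability, by the choice of $n$ and (10),

$$\sum_{t,h,i}\mathbb E_{\pi_t}p^t_{h,i}(s_h)\le24H^2\ell^4\sqrt{\kappa Dn}\le\frac{n\epsilon}{16},\qquad\sum_{t,h}\mathbb E_{\pi_t}\bar e_h^t(s_h)\le\frac{n\epsilon}8.\tag{11}$$

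**Step 4: optimism.** By part (a), $\hat\sigma_h:=\hat Q_h-\mathcal T_h\hat V_{h+1}$ satisfies $0\le\hat\sigma_h\le2c_h^{n+1}\le2c_h^t$ for every $t$.

Let $W_h$ be the optimal value functions for the rewards $r_h+2\hat\sigma_h$. Since
$$r_h+2\hat\sigma_h+2P_h\hat V_{h+1}=2\hat Q_h-r_h,$$
induction gives $W_h\le2\hat V_h\le2H$.

By (2), the bonus $(e^t_h+\Delta_h)/16$ is at least $5c_h^t$. It thus covers both the regression error and $2\hat\sigma_h$. Backward induction gives $V_h^t\ge W_h$, so

$$V_1^t(s_1)\ge\max_\pi\Big(V^\pi+2\,\mathbb E_\pi\sum_h\hat\sigma_h\Big)\ge V^*.\tag{12}$$

**Step 5: regret.** Part (a) also gives
$$Q^t_h-\mathcal T_hV^t_{h+1}\le\min\{2H,(e_h^t+\Delta_h)/8\}\le\Delta_h/8+2\bar e_h^t .$$
Telescope along $\pi_t$, sum over $t$, and apply (9) and (11). This yields
$$\sum_t\Big(V_1^t(s_1)-V^*+\tfrac78\,\mathrm{gap}(\pi_t)\Big)\le\tfrac38n\epsilon .$$
With (12), this proves part (b) and shows that $\hat Q$ is $\epsilon/2$-accurate. It also gives $\sum_t\mathrm{gap}(\pi_t)\le n\epsilon/2$, so $\sum_t\Delta(\pi_t)\le3n\epsilon/2$.

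Each $\pi_t$ is used in $5H$ episodes, including steering. In each of them, the expected sum of $\Delta$ before step $h$ is at most $\Delta(\pi_t)$, and the sum after step $h$ is zero. Step $h$ contributes at most $p_i(s)$ for a probe, and at most $\bar e(s)$ in expectation for steering. By (11), the sum of $\Delta(\pi)$ over all $N$ policies is at most
$$\tfrac{15}2Hn\epsilon+\tfrac3{16}n\epsilon\le8Hn\epsilon .$$
By (9), the regret is at most $16Hn\epsilon+N\epsilon\le5N\epsilon$. ∎

### A.4 Proof of Theorem 2

Notation in this subsection is local. Put $k=\lceil D^{1/3}\rceil$, $p=D^{-5}$ and $m=\lceil n/D\rceil$. Let $\Pi_W$ be the Euclidean projection onto a subspace $W$. Asymptotics are as $D\to\infty$, uniformly in $T$.

**Step 1: a set of well-spread vectors.** There are unit vectors $v_j\in\mathbb R^D$, $j\in[4^k]$, such that

$$\#\{j:\|\Pi_Wv_j\|^2>20k/D\}<D^2\quad\text{whenever }\dim W\le k.\tag{13}$$

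To see this, draw the vectors independently and uniformly from the sphere. For a fixed $W$ of dimension $k$, we have $\Pr(\|\Pi_Wv_j\|^2>10k/D)\le e^{-3k}$ (Dasgupta and Gupta, 2003, Lemma 2.2). The rank-$k$ projections have a $D^{-1/2}$-net in operator norm of size $e^{CDk\log D}$. So (13) fails with probability at most
$$e^{CDk\log D}(4^ke^{-3k})^{D^2}<1 .$$

Now take weights $0\le w_j\le D^{-10}$ with sum at most $1$. Put $\bar v=\sum_jw_jv_j$ and $\Sigma=\sum_jw_jv_jv_j^\top$. By (13), $\operatorname{tr}(\Pi_W\Sigma)\le21k/D$ whenever $\dim W\le k$. Hence the $k$-th largest eigenvalue of $\Sigma$ is at most $21/D$, and

$$\|\bar v\|^2\le\|\Sigma\|_{\rm op}\le21k/D.\tag{14}$$

Apply (13) to the span of $\bar v$ and the top $k-1$ eigenvectors of $\Sigma$. Since $k^2\le D$, all but at most $D^2$ indices $i$ satisfy

$$\langle v_i,\bar v\rangle^2\le Ck^2/D^2,\qquad v_i^\top\Sigma v_i\le C/D.\tag{15}$$

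**Step 2: the MDPs.** The states are $s_1$, two states $+$ and $-$, and all subsets $S\subseteq[4^k]$. The action set is $[4^k]$. At $s_1$, the actions in $[D]$ are called *arms* and the others are *safe*. The features have blocks of sizes $4$, $D$ and $D$:

| State and action | $\sqrt2\,\varphi$ |
|---|---|
| $s_1$, arm $b$ | $(1,0,0,0;\ \mathbf e_b;\ 0)$ |
| $s_1$, safe | $(0,\frac34,\frac14,0;\ 0;\ 0)$ |
| $S$, action $i$ | $(0,\frac12,\frac12,0;\ 0;\ v_i\mathbf 1\{i\in S\})$ |
| $-$, any | $(0,0,1,0;\ 0;\ 0)$ |
| $+$, any | $(0,0,0,1;\ 0;\ 0)$ |

The reward is $1$ at $+$ and $0$ elsewhere, so $\theta=\sqrt2\,\mathbf e_4$. Let $\nu$ be the law of a set containing each index independently with probability $p$. Let $\nu_j$ be $\nu$ conditioned on containing $j$. For $a\in[D]$ and $j\in[4^k]$, define $\mathcal M_{a,j}$ by
$$\mu=\sqrt2\,\Big(\nu,\ \delta_+,\ \delta_-,\ \delta_-;\ \ (\nu_j-\nu)\mathbf e_a;\ \ \tfrac12(\delta_+-\delta_-)v_j\Big).$$
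Define $\mathcal M_0$ by setting the last two blocks to zero.

All these transitions are probability distributions. The vector of coordinatewise total variations of $\mu$ has squared norm $8$ for $\mathcal M_0$ and at most $18$ for $\mathcal M_{a,j}$. So the MDPs have the stated dimensions.

In $\mathcal M_0$, a safe episode has value $3/4$ and an arm episode has value $1/2$. In $\mathcal M_{a,j}$, arm $a$ followed by action $j$ has value $1$, while a safe episode still has value $3/4$.

Suppose the expected regret on $\mathcal M_0$ is at most $n/40$, and let $\mathbb P_0$ be the law of the history there. The expected number of arm episodes is at most $n/10$. Fix an arm $a$ that is played at most $n/(10D)$ times in expectation. Let $\mathcal G$ be the event that there are fewer than $n$ arm episodes and fewer than $m$ plays of $a$. Markov's inequality gives $\mathbb P_0(\mathcal G)\ge0.8$.

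**Step 3: stopped alternatives.** Define laws $\mathbb P_j$, with likelihood ratios $L_j$ relative to $\mathbb P_0$, as follows. Index $j$ is *live* in an episode if, at the start of that episode:

- there have been fewer than $n$ arm episodes and fewer than $m$ plays of $a$;
- $L_j$ has not exceeded $2^k$ at the end of any episode.

Under $\mathbb P_j$, an episode follows $\mathcal M_{a,j}$ if $j$ is live and $\mathcal M_0$ otherwise. Let $\bar{\mathbb P}$ and $\bar L$ be the averages of $\mathbb P_j$ and $L_j$ over $j$. We will bound
$$I_1=\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0),\qquad I_2=4^{-k}\sum_j\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0).$$

By the chain rule, each is an expectation under $\bar{\mathbb P}$ of a sum over transitions. Only the first two transitions of the first $n$ arm episodes contribute. Before a transition, the posterior weights of the live indices are
$$w_j=\frac{\mathbf 1\{j\text{ live}\}\,L_j}{4^k\bar L}\le\frac{2^{-k}}{p\bar L}.$$

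Call the transition *regular* if $\bar L\ge D^{-3}$ just before it. Then $w_j\le D^{-10}$, so (14) and (15) apply. Stopping when $\bar L$ first falls below $D^{-3}$ shows that this happens with $\bar{\mathbb P}$-probability at most $D^{-3}$. Any transition contributes at most $\log(1/p)$. So irregular transitions contribute at most $2nD^{-3}\log(1/p)=o(1)$ to each sum.

Consider a transition from a set $S$, and let $v$ be the last block of $\sqrt2\varphi$ for the chosen action. We have $\mathrm{KL}(\mathrm{Ber}(\frac{1+z}2)\,\|\,\mathrm{Ber}(\frac12))\le z^2$. So this transition contributes at most $\langle v,\bar v\rangle^2$ to $I_1$ and at most $v^\top\Sigma v$ to $I_2$. For regular transitions there are two cases.

*The arm is not $a$.* The set has law $\nu$ under every hypothesis and leaves the weights unchanged. It contains an index violating (15) with probability at most $pD^2=D^{-3}$. So the episode contributes at most $Ck^2/D^2$ to $I_1$ and $C/D$ to $I_2$.

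*The arm is $a$.* This happens at most $m$ times while any index is live. Relative to $\nu$, the set has density
$$1+\sum_jw_j\big(\mathbf 1\{j\in S\}/p-1\big).$$
Its $\chi^2$-divergence is at most $\sum_jw_j^2/p\le D^{-5}$, which bounds its contribution to $I_1$. The next transition, if regular, contributes at most $21k/D$ to $I_1$ by (14). Together the two contribute at most $1+\log(1/p)$ to $I_2$.

Since $n\le D^{4/3}/(100\log D)$, we conclude that
$$I_1\le\frac{Cnk^2}{D^2}+\frac{Cmk}D+o(1)=o(1),$$
$$I_2\le\frac{Cn}D+m(1+5\log D)+o(1)\le(0.05+o(1))\,k .$$

**Step 4: conclusion.** Pinsker's inequality gives $\bar{\mathbb P}(\mathcal G)\ge0.7$ for large $D$.

Let $\mathcal K_j$ be the event that $L_j$ exceeds $2^k$ at the end of some episode. Ville's inequality gives $\mathbb P_0(\mathcal K_j)\le2^{-k}$. By data processing,
$$\mathbb P_j(\mathcal K_j)\le\frac{\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)+\log2}{k\log2}.$$
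For large $D$, the average of the right side over $j$ is at most $0.1$. Hence some $j$ has $\mathbb P_j(\mathcal G\setminus\mathcal K_j)\ge0.6$.

On this event $j$ is live throughout, so the event has the same probability under $\mathcal M_{a,j}$. On it, at least $T-n\ge T/2$ episodes are safe, and each loses $1/4$. The expected regret on $\mathcal M_{a,j}$ is therefore at least $0.6\,T/8\ge T/14$. ∎
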